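# Asymptotically Exact Classifier-Free Guidance with Decoy Latent Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifier-free guidance (CFG) is motivated by the tilted distribution $p_0(x)p_0(y\mid x)^w$, which gives the optimal trade-off between consistency and coverage. The guided sampler is known to miss this distribution. However, the target depends only on the joint law of data and labels, whereas the sampler also depends on how the data are embedded. We show that the mismatch can be removed by changing the latent space alone. For data on a finite alphabet, we construct a lossless, data-independent code that hides each sample among random decoys. In this code, the unmodified CFG probability-flow ODE performs rejection sampling. If the conditional model is trained with more decoys than the unconditional one, the decoded output is arbitrarily close to the tilt, simultaneously for all weights in any bounded range. If the two models share one encoder, the same holds whenever $(w-1)\,p_0(x\mid y)/p_0(x)\le w$. A tail inequality shows that this threshold is sharp among codes that reveal one bit per scale. Beyond the threshold, a shared encoder and a schedule with one switch suffice.

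## 1 Introduction

CFG combines a conditional and an unconditional score with a guidance weight $w$ (Ho & Salimans, 2022). At each noise level, the combination is the score of a density tilted toward the condition. The generated samples nevertheless do not follow the tilt of the clean data (Bradley & Nakkiran, 2024; Chidambaram et al., 2024; Moufad et al., 2025). Jiang & Ma (2026) express the discrepancy as a path integral, and Metzer et al. (2026) measure it in large models. Existing corrections change the sampler, through Markov chain steps or weighted particles (Du et al., 2023; Skreta et al., 2025), or train a new model with importance weights (Falkiewicz et al., 2026).

Chen, Xu & Bu (2026) take the clean tilt as a reference and optimize the guidance schedule toward it. Their objective consists of a consistency term and a coverage term, and both are unchanged by an invertible re-encoding of the data. The guided dynamics have no such invariance. Since diffusion models commonly run in a latent space chosen by the designer (Rombach et al., 2022), the objective has a second variable that can be optimized:

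> ***Is there a latent space in which ordinary CFG attains the optimal consistency–coverage trade-off?***

We answer this question affirmatively, to arbitrary accuracy, for exact scores and deterministic sampling. Our encoders use no classifier and never read the value of the label. The main results are as follows.

- **A universal code.** We find the limiting law of CFG in a code built from random decoys (Theorem 1). With two decoy rates, one for each model, this law is the clean reference for every data distribution and every weight.
- **A sharp threshold.** With a shared encoder, constant guidance reaches the reference with exponent $\lambda$ whenever $(\lambda-1)R\le\lambda$, where $R$ bounds the likelihood ratio. Above this threshold there are data for which every sequential code and every constant weight fail (Theorem 2 and Corollary 2).
- **A role for schedules.** With a shared encoder, a schedule taking only two values reaches the reference for every $\lambda\ge1$ (Theorem 3).

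The constructions establish what is possible and are not efficient. Appendix A states their limitations.

## 2 Preliminaries

### 2.1 Classifier-Free Guidance and the Clean Reference

Let $(X,Y)\sim p_0$, where $X$ takes values in an alphabet $\mathcal X$ of size $M$. Write

$$p(x)=p_0(x),\qquad p_y(x)=p_0(x\mid y),\qquad r_y(x)=\frac{p_y(x)}{p(x)},\qquad R=\sup_{x,y}r_y(x).$$

We assume $p_y(x)\ge\eta>0$ for all $x,y$, so that $p\ge\eta$ and $\eta\le r_y\le1/\eta$. We drop the subscript on $r$ when $y$ is fixed. The clean reference and the gap of a generated law $q$ are

$$q^\lambda_{\rm clean}(x\mid y)\propto p(x)\,r_y(x)^\lambda,\qquad 
\mathrm{Gap}_\lambda(q)=\mathbb E_{p(y)}\,\mathrm{KL}\big(q(\cdot\mid y)\,\|\,q^\lambda_{\rm clean}(\cdot\mid y)\big).$$

By Lemma 1 of Chen, Xu & Bu (2026), the gap is the amount by which their objective

$$-\lambda\,\mathbb E_{p(y)q}[\log p_0(y\mid x)]+\mathbb E_{p(y)}\mathrm{KL}(q\,\|\,p)$$

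exceeds its minimum over all $q$.

Given two latent distributions on $\mathbb R^n$, let $s^{\rm un}_\sigma$ and $s^{\rm con}_\sigma$ be the exact scores of their convolutions with $\mathcal N(0,\sigma^2I)$. The variance exploding CFG sampler integrates

$$\frac{dZ}{d\sigma}=-\sigma\big[(1-w_\sigma)\,s^{\rm un}_\sigma(Z)+w_\sigma\,s^{\rm con}_\sigma(Z,y)\big] \tag{1}$$

from $\sigma=1$ to $\sigma=0$. It starts from the noisy unconditional law, or from $\mathcal N(0,I)$. Our results hold for either choice.

### 2.2 Sequential Latent Codes

A *sequential code* maps $x$ to a random string $B\in\{0,1\}^n$ from which a fixed decoder recovers $x$ without error. The encoder's randomness is independent of the data and the label. The string is embedded with one bit per scale:

$$Z_0=(L^{-1}B_1,\ L^{-2}B_2,\ \dots,\ L^{-n}B_n),\qquad L\gg1. \tag{2}$$

Let $P$ and $P_y$ be the laws of $B$ used by the unconditional and conditional models. The code is *shared* if they arise by applying the same encoder to $p$ and $p_y$. This is the usual setting of latent diffusion. We also allow two encoders with the same decoder, one for each model. In both cases $P$ and $P_y$ will have the same support, and they decode exactly to $p$ and $p_y$.

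We write $q^{\mathbf w}(\cdot\mid y)$ for the law obtained by decoding the endpoint of (1). If that endpoint does not exist or is not a codeword, the output is an arbitrary symbol. A schedule $\mathbf w=(w_1,\dots,w_n)$ uses the weight $w_k\ge0$ for $L^{-k-1/2}<\sigma\le L^{-k+1/2}$, with $w_1$ and $w_n$ extended to the two ends.

## 3 An Analysis of Guidance across Separated Scales

### 3.1 One Bit

Consider a latent variable in $\{0,1\}$ that equals $1$ with probability $a$ unconditionally and $b$ conditionally. In the variables $t=1/\sigma$ and $z=Z/\sigma$, equation (1) becomes

$$\dot z=F(z,t):=(1-w)f_a+wf_b,\qquad f_c=\frac{c\,e^\theta}{1-c+c\,e^\theta},\qquad \theta=tz-\frac{t^2}2. \tag{3}$$

We start (3) from infinite noise, with $z(0)\sim\mathcal N(0,1)$.

**Lemma 1.** *For $a,b\in(0,1)$ and $w\ge0$, the ratio $z(t)/t$ converges almost surely to $0$ or $1$. Let $g_w(a,b)$ be the probability of the limit $1$.*

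*(a) We have $g_1(a,b)=b$. For $a,b$ in a compact subset of $(0,1)$,*

$$g_w(a,b)=a+w(b-a)+O\big((1+w)^2(b-a)^2\big).$$

*If in addition $b-a$ is bounded below by a positive constant, then $g_w(a,b)\to1$ uniformly as $w\to\infty$.*

*(b) If $a\to0$, $b/a\to\rho\in(0,\infty)$ and $w\to\bar w<\infty$, then*

$$g_w(a,b)/a\ \to\ (1-\bar w+\bar w\rho)_+ .$$

The proof is in Appendix C. For a deterministic bit, we set $g_w(0,0)=0$ and $g_w(1,1)=1$.

Part (b) gives a simple instance of the mismatch. Guidance multiplies the probability of a rare outcome by $(1-w+w\rho)_+$, while the reference multiplies it by approximately $\rho^w$. At $w=2$ and $\rho=1/2$, guidance suppresses the outcome entirely to leading order, although the reference keeps a quarter of it.

### 3.2 Many Bits

When the scales in (2) are far apart, the sampler generates the bits in order. For a prefix $v$, let $a_v$ and $b_v$ be the probabilities under $P$ and $P_y$ that the next bit is $1$. Let $Q^{\mathbf w}$ be the law that, after a prefix $v$ of length $k-1$, sets the next bit to $1$ with probability $g_{w_k}(a_v,b_v)$.

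**Lemma 2.** *Fix $n$ and a support $\mathcal S\subseteq\{0,1\}^n$. As $L\to\infty$, the law of the string generated by (1) converges to $Q^{\mathbf w}$. The convergence is uniform over bounded schedules and over laws $P,P_y$ on $\mathcal S$ whose probabilities are bounded below.*

Appendix D contains the proof. The remaining task is to design a code in which the rule $g_w$, applied bit by bit, produces a power of the likelihood ratio.

## 4 Reaching the Clean Reference

### 4.1 The Decoy Code

Although guidance acts linearly on the probability of one rare event, the probability of avoiding many rare events is exponential in their total rate. The decoy code uses this fact. Its string consists of $N$ rounds and one final symbol field. Each round has a symbol field of $\lceil\log_2M\rceil$ bits, followed by $m$ flag bits.

> **Decoy encoder with rate $\delta$.** On input $x$, process the rounds in order.
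>
> 1. With probability $\delta$, write $x$ and $m$ zero flags. Fill the rest of the string with zeros and stop.
> 2. Otherwise, write a uniformly random symbol. Set one uniformly chosen flag to $1$ and the others to $0$.
>
> If all $N$ rounds are decoys, write $x$ in the final field.

The decoder returns the symbol of the first round whose flags are all zero, or the final field if there is no such round. The code depends on the data only through the alphabet. To describe its output under guidance, define

$$\psi_w(\rho)=\min_{u\ge0}\,(u+1)^{1-w}(u+\rho)^w=
\begin{cases}\rho^w,&(w-1)\rho\le w,\\[1mm] \dfrac{w^w}{(w-1)^{w-1}}\,(\rho-1),&(w-1)\rho>w.\end{cases} \tag{4}$$

**Theorem 1.** *Fix $M$, $\eta$, $W<\infty$, $\kappa\in(0,1]$ and $\varepsilon>0$. There are $\delta,m,N,L$ with the following property. Let the unconditional model use the decoy code with rate $\delta$, and the conditional model the decoy code with rate $\kappa\delta$. Then, for every data law with $p_y\ge\eta$, every $x,y$, and every constant weight $w\in[0,W]$,*

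$$\left|\,q^w(x\mid y)-\frac{p(x)\,\psi_w(\kappa r_y(x))}{\sum_{x'}p(x')\,\psi_w(\kappa r_y(x'))}\,\right|\le\varepsilon .$$

The proof is in Appendix E. Its mechanism is rejection sampling. Each round proposes a nearly uniform symbol, and each flag gives a small chance of rejecting it. The guided rejection rates sum to the logarithm of a power, so the proposal $x$ survives with probability nearly proportional to $p(x)\psi_w(\kappa r_y(x))$. A rejected round carries no information about the data, and the process restarts.

**Corollary 1.** *Given $M$, $\eta$, $W$ and $\varepsilon>0$, the following hold with constant guidance $w=\lambda$.*

*(a) One pair of decoy encoders gives $\mathrm{Gap}_\lambda(q^\lambda)\le\varepsilon$ for all data laws with $p_y\ge\eta$ and all $\lambda\in[0,W]$.*

*(b) One shared decoy encoder gives the same bound for all such data laws and exponents that satisfy $(\lambda-1)R\le\lambda$.*

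Indeed, take $\kappa=\eta$ in (a) and $\kappa=1$ in (b). The first case of (4) then applies, and $\kappa^\lambda$ cancels in the normalization. The reference probabilities are bounded below in terms of $\eta$ and $W$, so uniform closeness implies small KL divergence.

In (a), sweeping the guidance weight over one fixed pair of models traces the optimal consistency–coverage curve. The only change to training is that examples receive fewer decoys when their label is dropped. Part (b) covers all $\lambda\le1$, so averaging two scores can sample the geometric mean of two distributions. For two equally likely labels, it covers all $\lambda\le2$.

**Remark (continuous data).** Suppose $X\in\mathbb R^D$, the label set is finite, and $p_0(y\mid x)>0$. Apply the code to the cell containing $X$ in a finite partition, and decode a cell by sampling $p_0(\cdot\mid\text{cell})$. The quantized reference then decodes to a law proportional to $p_0(x)\,p_0(y\mid\text{cell}(x))^\lambda$. Along refining partitions that generate the Borel sets, martingale convergence shows that this law tends to the clean reference in total variation. Corollary 1 therefore extends to such data in total variation, with a decoder that depends on $p_0(x)$.

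### 4.2 The Limit of Constant Guidance

With a shared encoder, the power in (4) gives way to its tangent line at $\rho=w/(w-1)$. The next theorem shows that this is a constraint on all sequential codes, including codes tailored to the data.

**Theorem 2.** *For every shared sequential code, every constant $w\ge1$ and every $\rho\ge1$, the decoded limit law satisfies*

$$Q^w\{r(X)\ge\rho\}\ \le\ \mathbb E_{p}\Big[\big(\rho^w+w\rho^{w-1}(r(X)-\rho)\big)_+\Big]. \tag{5}$$

*Moreover, $Q^w(x)\le p(x)r(x)^w$ for all $x$. For $0\le w\le1$, this last inequality is reversed.*

The pointwise bounds are discrete counterparts of bounds that follow from the path-integral formula of Jiang & Ma (2026). The tail bound (5) replaces $r^w$ by a function that grows only linearly, and this yields the converse to Corollary 1(b).

**Corollary 2.** *Let $\lambda>1$ and $R>\lambda/(\lambda-1)$. There is a data law with three symbols, two labels and maximal likelihood ratio $R$ for which*

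$$\inf\ \mathrm{Gap}_\lambda(Q^w)>0,$$

*where the infimum is over all shared sequential codes and all constant weights $w\ge0$.*

Both statements are proved in Appendix F.

### 4.3 A Schedule with One Switch

The obstruction disappears if guidance may be switched off at low noise. This is a one-sided form of interval guidance (Kynkäänniemi et al., 2024).

**Theorem 3.** *Fix the marginal $p\ge\eta$, an exponent $\lambda\ge1$ and $\varepsilon>0$. There are a shared sequential code and a schedule, equal to some $W>1$ above one noise level and to $1$ below it, such that*

$$\mathrm{Gap}_\lambda(q^{\mathbf w})\le\varepsilon$$

*for every joint law with marginal $p$ and $p_y\ge\eta$.*

The code begins with bits that are almost independent of the data. Strong guidance amplifies their small biases until they record an estimate of $p_y$. One further bit reweights the posterior by the estimated $r_y^{\lambda-1}$, and the sample is then generated at $w=1$. Appendix G gives the construction and proof.

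## 5 Conclusion

The gap between CFG and the clean reference can be made arbitrarily small by choosing the latent space, with no change to the sampler. Two decoy rates make constant guidance asymptotically exact for every exponent. For a shared sequential code, constant guidance suffices on all data with likelihood ratio at most $R$ precisely when $(\lambda-1)R\le\lambda$. Beyond this threshold a schedule is needed in the worst case, and one switch is enough.

## A Limitations

We assume exact scores and exact integration of the probability-flow ODE. The codes have large dimension and an enormous range of scales, and we give no useful bound on either. The weight in Theorem 3 also grows as the accuracy improves.

The guarantees concern decoded samples. They do not assert that the law of the whole latent string is a tilt. With two decoy rates, the unconditional latent law is not the label average of the conditional ones, although this relation holds after decoding.

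The converse is proved only for sequential codes in the limit of separated scales. Whether another shared latent geometry lets constant guidance cross the threshold remains open.

## B Additional Related Work

The closest study of representations is Bradley et al. (2025). They show that score composition samples correctly under a factorization assumption, and that a composition which is correct in a nonlinear feature space may still be hard to sample. Our codes require no structure in the data. McDonald & Bartlett (2026) append a reward coordinate to hypercube data, which turns a reward tilt into a linear tilt. That coordinate requires evaluating the reward, whereas the decoy encoder evaluates nothing. Guiding with a model other than the label marginal is the idea behind autoguidance (Karras et al., 2024).

Several ingredients have earlier counterparts. The view of diffusion as autoregression across scales is described by Dieleman (2024), and Lemma 2 parallels the Knothe limit of optimal transport (Carlier et al., 2010). Rejection sampling is due to von Neumann (1951). In a decoy round, the posterior drifts away from the prior and then jumps back, as in the Azéma martingales (Émery, 1989). Inequality (5) resembles the martingale maximal inequality of Blackwell & Dubins (1963). The proofs below are self-contained.

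## C Proof of Lemma 1

Let $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ be the standard normal density, distribution function and tail. Put $E=e^\theta=\varphi(z-t)/\varphi(z)$ and

$$\alpha=\frac a{1-a},\qquad\beta=\frac b{1-b},\qquad\gamma=(1-w)\alpha+w\beta,\qquad\gamma'=\frac{1-w}\alpha+\frac w\beta .$$

We say that a solution *commits* to $i\in\{0,1\}$ if $z/t\to i$.

### C.1 Commitment

Direct calculation gives

$$F-\frac12=\frac{\alpha\beta E^2+(2\gamma-\alpha-\beta)E-1}{2(1+\alpha E)(1+\beta E)},\qquad \dot\theta=\frac\theta t+t\Big(F-\frac12\Big).$$

The quadratic has exactly one positive root $e^{\theta_*}$, and that root is simple. Thus $F-\frac12$ has the sign of $\theta-\theta_*$ and is increasing near $\theta_*$. Also, $F\to0$ as $\theta\to-\infty$ and $F\to1$ as $\theta\to\infty$.

For each $\epsilon>0$, there is therefore $c_\epsilon>0$ such that, for all large $t$,

$$\dot\theta\ge c_\epsilon t\ \text{ when }\theta\ge\theta_*+\epsilon,\qquad \dot\theta\le-c_\epsilon t\ \text{ when }\theta\le\theta_*-\epsilon .$$

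Every solution consequently commits to $1$, commits to $0$, or satisfies $\theta\to\theta_*$. The first two alternatives are open conditions on $z(0)$. Since $F$ is bounded, each holds for large $|z(0)|$ of the appropriate sign. Hence the third alternative occurs.

It occurs only once. For two such solutions $z_1>z_2$, the difference $z_1-z_2$ would eventually be nondecreasing. Then $\theta_1-\theta_2=t(z_1-z_2)\to\infty$, a contradiction.

Call this solution the *separatrix* $z_*(t)$. It satisfies $z_*(t)=t/2+O(1/t)$. Solutions preserve order, so $g_w(a,b)=\bar\Phi(z_*(0))$. The substitution $z\mapsto t-z$ gives

$$g_w(1-a,1-b)=1-g_w(a,b). \tag{6}$$

Define

$$S_c=(1-c)\bar\Phi(z)+c\,\bar\Phi(z-t),\qquad d_c=(1-c)\varphi(z)+c\,\varphi(z-t).$$

Along any differentiable curve,

$$\dot S_c=-d_c\,(\dot z-f_c). \tag{7}$$

Thus $S_c$ is conserved by the unguided equation $\dot z=f_c$, and its value on that equation's separatrix is $c$. Unguided solutions with $S_c<c$ commit to $1$, and those with $S_c>c$ commit to $0$. In particular, $g_w(c,c)=c$ and $g_1(a,b)=b$.

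### C.2 Part (a)

The posterior $\alpha E/(1+\alpha E)$ is concave in $\alpha$ and convex in $1/\alpha$. For $w\ge1$, it follows that $F\ge f_{\gamma/(1+\gamma)}$ if $\gamma>0$, and $F\le f_{1/(1+\gamma')}$ if $\gamma'>0$. ODE comparison gives

$$g_w(a,b)\ge\frac\gamma{1+\gamma}\quad(\gamma>0),\qquad g_w(a,b)\le\frac1{1+\gamma'}\quad(\gamma'>0). \tag{8}$$

For $0\le w\le1$, both inequalities are reversed.

If $(1+w)|b-a|$ is small, both $\gamma$ and $\gamma'$ are positive, and Taylor expansion shows that both bounds equal $a+w(b-a)+O((1+w)^2(b-a)^2)$. Otherwise, the claimed estimate is trivial. The limit as $w\to\infty$ follows from the first inequality in (8).

### C.3 Part (b)

Let $\mu=(1-\bar w+\bar w\rho)_+$. Fix $\epsilon'>0$ and consider the region $\bar\Phi(z)\ge\epsilon'a$, $t\ge0$. Define $z_a\to\infty$ by $\bar\Phi(z_a)=\epsilon'a$. In this region,

$$aE\le a\,e^{z_a^2/2}\le\frac1{\epsilon'z_a}\to0 .$$

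Hence, uniformly there and for $c=O(a)$,

$$F=aE\,\big(1-\bar w+\bar w\rho+o(1)\big),\qquad f_c=cE\,(1+o(1)). \tag{9}$$

**Upper bound.** Take $c=(\mu+\epsilon)a$. Let $\bar z$ solve $\dot z=f_c$ with $S_c=c+\epsilon a$. It commits to $0$ and satisfies $\bar\Phi(\bar z)\ge\epsilon a$ at all times. By (9), $F\le f_c$ along $\bar z$ for small $a$. Guided solutions that start below $\bar z$ therefore stay below it, and

$$g_w(a,b)\le\bar\Phi(\bar z(0))=(\mu+2\epsilon)a .$$

**Lower bound.** We may assume $\mu>0$ and treat subsequences with $w\ge1$ and $w<1$ separately. For $w\ge1$, use (8) and $\gamma=(\mu+o(1))a$.

For $w<1$, take $0<2\epsilon<\mu$ and $c=(\mu-\epsilon)a$. Let $\bar z$ solve $\dot z=f_c$ with $S_c=c-\epsilon a$. It commits to $1$ and satisfies $\bar\Phi(\bar z-t)\le1-\epsilon/\mu$. Put $c_0=\min(a,b)$, and let $t_1$ be the first time at which $\bar\Phi(\bar z)\le c_0\epsilon/(2\mu)$.

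Before $t_1$, equation (9) gives $F\ge f_c$ along $\bar z$. At $t_1$ we have $S_{c_0}<c_0$, so the solution of $\dot z=f_{c_0}$ through that point commits to $1$. Since $F\ge f_{c_0}$ everywhere, every guided solution starting above $\bar z$ commits to $1$. Thus $g_w(a,b)\ge(\mu-2\epsilon)a$. Letting $\epsilon\to0$ completes the proof. ∎

## D Proof of Lemma 2

It suffices to prove convergence along every sequence $L\to\infty$ on which $(P,P_y,\mathbf w)$ converges within the stated compact family. This also gives continuity of the limit and uniformity.

Put $z=Z/\sigma$, $t_k=L^{-k}/\sigma$ and $\theta_k=t_kz_k-t_k^2/2$. Equation (1) becomes

$$\frac{dz_k}{dt_k}=(1-w_\sigma)\,\pi_k+w_\sigma\,\pi_k^y .$$

Here $\pi_k$ is the probability of $B_k=1$ under the posterior proportional to $P(B)\exp(\sum_jB_j\theta_j)$, and $\pi^y_k$ is defined from $P_y$ in the same way. The initial law tends to $\mathcal N(0,I_n)$ in total variation.

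Fix an initial point $\zeta$, and define a string $\omega$ recursively. Let $\bar z_k$ solve (3) from $\bar z_k(0)=\zeta_k$, with the limiting parameters $(a_v,b_v,w_k)$ at $v=\omega_{<k}$. Let $\omega_k$ be the bit to which it commits. For Gaussian $\zeta$, the string $\omega$ is almost surely defined, lies in $\mathcal S$, and has law $Q^{\mathbf w}$. We show that the sampler ends at $\omega$ for all large $L$. Constants below may depend on $\zeta$, but not on $L$.

The drifts are bounded, so $|\theta_k|\le C(t_k+t_k^2)$. Call coordinate $j$ *locked* if $|z_j-\omega_jt_j|\le t_j/4$. If it is locked, $t_j\ge1$ and $L$ is large, then

$$(2\omega_j-1)\theta_j\ge t_j^2/4,\qquad \sum_{i>j}|\theta_i|\le t_j^2/8 .$$

A string that first differs from $\omega$ at position $j$ then has posterior weight at most $Ce^{-t_j^2/8}$ times that of $\omega$. Consequently, if coordinates $1,\dots,k$ are locked and $t_k\ge1$, both posteriors give probability at most $C'e^{-t_k^2/8}$ to $B_{\le k}\ne\omega_{\le k}$. Enlarging $C'$, we also have

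$$\Big|\frac{dz_k}{dt_k}-\omega_k\Big|\le C'e^{-t_k^2/8}. \tag{10}$$

Choose $\tau\ge1$ such that $C'e^{-\tau^2/8}\le1/8$ and $|\bar z_k(\tau)-\omega_k\tau|<\tau/4$ for every $k$. We prove by induction that, for large $L$, coordinate $k$ is locked whenever $t_k\ge\tau$.

While $t_k\le L^{-1/2}$, coordinate $k$ moves by $O(L^{-1/2})$. While $L^{-1/2}\le t_k\le\tau$, the weight is $w_k$. All earlier coordinates then have $t_j\ge L^{1/2}$ and are locked, and all later coordinates have $\theta_i=o(1)$. The drift of $z_k$ thus equals the one-bit drift up to a uniform $o(1)$. By Grönwall's inequality, its value at $t_k=\tau$ tends to $\bar z_k(\tau)$, so it is strictly inside the locked region.

After that time, (10) prevents it from leaving, because the region widens at rate $1/4$. This completes the induction. Equation (10) also gives $z_k/t_k\to\omega_k$, that is, $Z_k\to L^{-k}\omega_k$. Dominated convergence over $\zeta$ proves the lemma. ∎

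## E Proof of Theorem 1

All estimates are uniform in the data law and in $w\in[0,W]$. We first compute under $Q^w$.

**Independent rounds.** The likelihood of a prefix of complete decoy rounds does not depend on $x$. After such a prefix, the next round has the same law as the first, under both $P$ and $P_y$. The same is therefore true under $Q^w$.

Let $h(x)$ be the $Q^w$-probability that a round has symbol $x$ and all flags zero, and let $H=\sum_xh(x)$. The decoded law is within $(1-H)^N$ of $h/H$ in total variation.

**The symbol field.** Its laws under the two models are

$$\frac{1-\delta}M+\delta p(x)\qquad\text{and}\qquad\frac{1-\kappa\delta}M+\kappa\delta p_y(x).$$

Both tend to the uniform law as $\delta\to0$. By Lemma 1(a), the guided probability of each symbol is $1/M+o(1)$. This probability does not depend on $m$.

**The flags.** Fix the symbol $x$ and put

$$A=\frac{M\delta\,p(x)}{1-\delta},\qquad A'=\frac{M\kappa\delta\,p_y(x)}{1-\kappa\delta},\qquad u_j=\frac{m-j+1}m .$$

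Given that the first $j-1$ flags are zero, Bayes' rule shows that flag $j$ is $1$ with probabilities

$$a_j=\frac{1/m}{u_j+A},\qquad b_j=\frac{1/m}{u_j+A'}$$

under the two models. Fix $\delta$ and let $m\to\infty$. Then $a_j=O(1/m)$, and $b_j/a_j$ stays in a compact subset of $(0,\infty)$. Lemma 1(b) gives, uniformly in $j$,

$$g_w(a_j,b_j)=\frac1m\Big(\frac{1-w}{u_j+A}+\frac w{u_j+A'}\Big)_++o(1/m).$$

Let $G(u)=(u+A)^{1-w}(u+A')^w$. The expression in parentheses is the value at $u_j$ of

$$(\log G)'(u)=\frac{u+wA+(1-w)A'}{(u+A)(u+A')} .$$

This function changes sign at most once, from negative to positive. The probability that all flags are zero therefore satisfies

$$\prod_{j=1}^m\big(1-g_w(a_j,b_j)\big)\ \longrightarrow\ \exp\Big(-\int_0^1\big((\log G)'\big)_+\,du\Big)=\frac{\min_{[0,1]}G}{G(1)} .$$

The minimizer of $G$ on $[0,\infty)$ is $((w-1)A'-wA)_+$, and substitution also verifies the two cases of (4). For small $\delta$, the minimizer lies in $[0,1]$, so homogeneity gives $\min_{[0,1]}G=A\,\psi_w(A'/A)$. As $\delta\to0$, we have $G(1)\to1$ and $A'/A\to\kappa r_y(x)$. Combining the symbol and flag probabilities,

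$$\lim_{m\to\infty}h(x)=\delta\,p(x)\,\psi_w(\kappa r_y(x))\,(1+o(1)).$$

**Choice of parameters.** Choose $\delta$ small and then $m$ large, so that $h/H$ is within $\varepsilon/3$ of the claimed law and $H$ is uniformly bounded below. Choose $N$ with $(1-H)^N\le\varepsilon/3$. The support of the code is now fixed, and its probabilities are uniformly bounded below under both models. Lemma 2 provides $L$ for which the remaining error is at most $\varepsilon/3$. ∎

## F Proofs for the Limit of Constant Guidance

### F.1 An Inequality for One Bit

For $0<a<b<1$, write $g=g_w(a,b)$ and

$$\Lambda(\pi)=\pi\,\frac ba+(1-\pi)\,\frac{1-b}{1-a}.$$

**Lemma 3.** *Let $w\ge1$. For every $\pi_+\in[a,1]$, there are $\pi_-\in[0,a]$ and $\nu\in(0,1)$ with $\nu\pi_++(1-\nu)\pi_-=a$ such that*

$$g\le\nu\,\Lambda(\pi_+)^w,\qquad 1-g\le(1-\nu)\,\Lambda(\pi_-)^w .$$

*For $\pi_+=1$, one may take $\nu=a$ and $\pi_-=0$. For $0\le w\le1$, the same holds with both inequalities reversed.*

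*Proof.* Along the guided separatrix, set

$$\nu=S_a,\qquad \pi_+=\frac{a\,\bar\Phi(z-t)}{S_a},\qquad \pi_-=\frac{a\,\Phi(z-t)}{1-S_a}.$$

Then $\nu\pi_++(1-\nu)\pi_-=a$ and $\pi_-\le a$. Moreover, $S_b=\nu\Lambda(\pi_+)$ and $1-S_b=(1-\nu)\Lambda(\pi_-)$. The triple $(\nu,\pi_+,\pi_-)$ moves continuously from $(g,a,a)$ at $t=0$ to the limit $(a,1,0)$.

Let $\Delta=f_b-f_a>0$. By (7), $\dot S_a=-w\Delta d_a$ and $\dot S_b=-(w-1)\Delta d_b$. Hence

$$\frac d{dt}\log\big(S_b^wS_a^{1-w}\big)=w(w-1)\Delta\Big(\frac{d_a}{S_a}-\frac{d_b}{S_b}\Big),$$

$$\frac d{dt}\log\big((1-S_b)^w(1-S_a)^{1-w}\big)=w(w-1)\Delta\Big(\frac{d_b}{1-S_b}-\frac{d_a}{1-S_a}\Big).$$

The ratio $d_b/d_a$ is nondecreasing in $z$, so

$$\frac{1-S_b}{1-S_a}\le\frac{d_b}{d_a}\le\frac{S_b}{S_a}.$$

Both derivatives thus have the sign of $w(w-1)$ or vanish. The two quantities inside the logarithms are $\nu\Lambda(\pi_+)^w$ and $(1-\nu)\Lambda(\pi_-)^w$, and they start at $g$ and $1-g$. The intermediate value theorem and the limit $t\to\infty$ give the claim. ∎

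### F.2 Proof of Theorem 2

For a prefix $v$, let $r_v=P_y(v)/P(v)$. Because the encoder is shared and lossless, $r_v=\mathbb E_P[r(X)\mid v]$. Lemma 3 with $\pi_+=1$, together with (6), gives

$$Q^w(i\mid v)\le P(i\mid v)\,(r_{vi}/r_v)^w,\qquad i\in\{0,1\}, \tag{11}$$

for $w\ge1$, and the reverse for $w\le1$. When $a_v=b_v$, this is an equality. Multiplying along each string and summing over the strings that decode to $x$ proves the pointwise bounds.

For (5), let $\ell(r)=\rho^w+w\rho^{w-1}(r-\rho)$ and define

$$H(v)=Q^w\{r(X)\ge\rho\mid v\},\qquad U(v)=\mathbb E_P[\ell(r(X))_+\mid v].$$

Note that $U(v)\ge\max(0,\ell(r_v))$. We prove by backward induction that

$$r_v^w\,H(v)\le U(v)\qquad\text{whenever }r_v\le\rho. \tag{12}$$

At a complete string, either $H(v)=0$ or both sides equal $\rho^w$. At a shorter prefix whose children all have ratio at most $\rho$, (12) follows from (11) and the induction hypothesis.

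In the remaining case, (6) lets us assume $r_{v0}<r_v\le\rho<r_{v1}$, so that $a_v<b_v$. Interpolate linearly:

$$\tilde r(\pi)=\pi r_{v1}+(1-\pi)r_{v0}=r_v\Lambda(\pi),\qquad \tilde U(\pi)=\pi U(v1)+(1-\pi)U(v0).$$

Choose $\pi_+\in[a_v,1)$ with $\tilde r(\pi_+)=\rho$. Since $\ell$ is affine,

$$\tilde r(\pi_+)^w=\ell(\rho)\le\tilde U(\pi_+).$$

The inequality $\tilde r(\pi)^wH(v0)\le\tilde U(\pi)$ therefore holds at $\pi=\pi_+$. It holds at $\pi=0$ by induction. Its left side is convex and its right side is affine, so it holds throughout $[0,\pi_+]$. Taking $\nu$ and $\pi_-$ from Lemma 3,

$$\begin{aligned}
r_v^wH(v)&\le r_v^w\big(g+(1-g)H(v0)\big)\\
&\le\nu\,\tilde r(\pi_+)^w+(1-\nu)\,\tilde r(\pi_-)^wH(v0)\\
&\le\nu\,\tilde U(\pi_+)+(1-\nu)\,\tilde U(\pi_-)=\tilde U(a_v)=U(v).
\end{aligned}$$

This proves (12). At the empty prefix, $r_v=1\le\rho$, which gives (5). ∎

### F.3 Proof of Corollary 2

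For small $\epsilon>0$, take

$$p=\big(\epsilon,\ 2(R-1)\epsilon,\ 1-(2R-1)\epsilon\big),\qquad r_y=\big(R,\ \tfrac12,\ 1\big).$$

Then $\mathbb E_p[r_y]=1$. Give $y$ a small prior probability $\xi$. The other label has ratio $(1-\xi r_y)/(1-\xi)$, which lies in $(0,R]$. The normalizer $C_\lambda=\mathbb E_p[r_y^\lambda]$ satisfies $1\le C_\lambda=1+O(\epsilon)$.

Suppose a sequence of codes and weights $w_j$ has gap tending to zero. Its laws for label $y$ then converge to the reference.

At the second symbol, the reference equals $p(x_2)2^{-\lambda}/C_\lambda$. If $w_j\le1$, Theorem 2 gives probability at least $p(x_2)/2$, so eventually $w_j>1$. The pointwise upper bound then yields

$$\limsup_jw_j\le\bar w:=\lambda+\log_2C_\lambda .$$

At the first symbol, we claim that $Q^w(x_1)\le\epsilon\,\psi_w(R)$ for every $w>1$. If $(w-1)R\le w$, this is the pointwise bound. Otherwise, apply (5) with $\rho=w/(w-1)<R$. The tangent line is then $\frac{w^w}{(w-1)^{w-1}}(r-1)$, which is positive only at $x_1$, and the claim follows.

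By (4), $\psi_w(R)$ is continuous and nondecreasing in $w$. We conclude that $R^\lambda/C_\lambda\le\psi_{\bar w}(R)$. This is false for sufficiently small $\epsilon$, because $C_\lambda\to1$, $\bar w\to\lambda$ and $\psi_\lambda(R)<R^\lambda$. ∎

## G Proof of Theorem 3

**Construction.** For an integer $j\ge2$, encode $x$ in three blocks.

1. For each $x'\in\mathcal X$, write $j^4$ independent probe bits. Each equals $1$ with probability $\frac12+j^{-6}\mathbf 1\{x=x'\}$. Let $\bar B_{x'}$ be their average, and let $\hat p(x')$ be $p(x')+j(\bar B_{x'}-\frac12)$, clipped to $[\eta,1]$.
2. Write a selection bit that equals $1$ with probability
$$k(x)=\tfrac12\big(\eta\,\hat p(x)/p(x)\big)^{\lambda-1}\in\big[\tfrac12\eta^{2(\lambda-1)},\ \tfrac12\big].$$
3. Write $x$.

Use the weight $W=j^5$ on the first two blocks and the weight $1$ on the third. We show that the decoded law under $Q^{\mathbf w}$ tends to the reference as $j\to\infty$, uniformly over $p_y\ge\eta$.

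**The probes estimate $p_y$.** The likelihood of any prefix of probes varies with $x$ by a factor $1+O(j^{-2})$. The posteriors of $X$ under the two models are therefore $p\,(1+O(j^{-2}))$ and $p_y\,(1+O(j^{-2}))$. For the next probe of $x'$,

$$a=\tfrac12+O(j^{-6}),\qquad b-a=j^{-6}\big(p_y(x')-p(x')+O(j^{-2})\big).$$

Lemma 1(a) gives, whatever the prefix,

$$g_W(a,b)=\tfrac12+j^{-1}\big(p_y(x')-p(x')\big)+O(j^{-2}).$$

Before clipping, $\hat p(x')$ thus differs from $p_y(x')$ by $O(1/j)$ plus a martingale term of variance at most $1/(4j^2)$. Hence $\hat p-p_y\to0$ in probability, uniformly.

**The selection bit applies the tilt.** By compactness, it suffices to consider sequences $j\to\infty$ along which $p_y$ converges. We keep the notation $p_y$ and $r$ for the limits. Then $k\to\frac12(\eta r)^{\lambda-1}$ in probability, and the two probabilities for the selection bit satisfy

$$b-a\ \to\ \tfrac12\eta^{\lambda-1}\,\mathbb E_p\big[(r-1)(r^{\lambda-1}-1)\big]\ \ge0 .$$

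If this limit is positive, Lemma 1(a) shows that the selection bit equals $1$ with probability tending to one. Since $g_1(a,b)=b$, the last block is drawn from the conditional model's posterior. That posterior is proportional to $p_y\,k\,(1+O(j^{-2}))$, and it converges to the law proportional to $p\,r^\lambda$.

If the limit is zero, then $\lambda=1$ or $r\equiv1$, so $k$ tends to a constant in $(0,\frac12]$. For either value of the selection bit, the posterior converges to $p_y$, which in these cases is the reference.

Finally, fix $j$ large and choose $L$ by Lemma 2. The reference probabilities are uniformly bounded below, so the gap is at most $\varepsilon$. ∎
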